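\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ft}{\mathsf{T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[General convergence of real Rayleigh quotient iterations]{The real two-sided Rayleigh quotient iteration is generally convergent for semisimple matrices with a real eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a real nonsymmetric matrix, the classical Rayleigh quotient iteration (RQI) can fail on an open set of starting vectors. We study three of its standard relatives, in exact real arithmetic and without safeguards: Newton's method for the eigenvalue equations with a generic linear normalization, Ostrowski's two-sided RQI, and the RQI of a symmetric pencil $(A,B)$ with $B$ invertible but possibly indefinite. If there is a real eigenvalue and all real eigenvalues are semisimple, we prove that each of them converges from an open dense set of starts. Here ``open dense'' cannot be replaced by ``almost every'': for a matrix diagonalizable over $\C$ with a sufficiently isolated pair of nonreal eigenvalues, the failing starts have positive measure. We do prove convergence almost everywhere for definite pencils, for the two-sided RQI on $3\times 3$ matrices diagonalizable over $\R$, and for all $n\times n$ matrices diagonalizable over $\R$ if each shift is used for at least $n$ solves. The main tool is a volume that grows by a fixed factor on connected sets until a shift crosses an eigenvalue.
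\end{abstract}

\maketitle

\section{Introduction}
An eigenpair of a real $n\times n$ matrix $A$ solves a constrained equation
$$\mathrm{L}(X,\lambda)=AX-\lambda X=0,\qquad \mathrm{C}(X)=0,$$
where $\mathrm{C}$ fixes the scale of $X$. Nguyen \cite{Nguyen} attaches a generalized Rayleigh quotient iteration (RQI) to a choice of constraint, retraction and left inverse of $\mathrm{L}_\lambda$, and gives a criterion for cubic convergence near a solution. We ask which of these choices converge when the start is {\it not} near a solution. All matrices, vectors and shifts are real. We consider three instances of that framework, writing $\propto$ for equality up to a nonzero real factor.

{\it a) Newton's method.} For a fixed vector $z$, the constraint $z^{\ft}X=1$ and the left inverse $-z^{\ft}$ give
\begin{equation}\tag{N}\label{eq:N}
\rho_k=\frac{z^{\ft}AX_k}{z^{\ft}X_k},\qquad X_{k+1}\propto (A-\rho_kI)^{-1}X_k.
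\end{equation}
This is the undamped Newton method for $AX=\lambda X$, $z^{\ft}X=1$; see \cite{PW} and Section \ref{subsec:newton}. We always assume $z$ is {\it admissible}: $z^{\ft}f(A)\neq0$ for every real polynomial $f$ with $f(A)\neq 0$. This excludes only finitely many proper subspaces.

{\it b) The two-sided RQI} of Ostrowski \cite{Ostrowski}:
\begin{equation}\tag{O}\label{eq:O}
\rho_k=\frac{v_k^{\ft}Au_k}{v_k^{\ft}u_k},\quad u_{k+1}\propto(A-\rho_kI)^{-1}u_k,\quad v_{k+1}\propto(A^{\ft}-\rho_kI)^{-1}v_k.
\end{equation}

{\it c) The RQI of a symmetric pencil.} For symmetric $A,B$, with $B$ invertible but not necessarily definite,
\begin{equation}\tag{P}\label{eq:P}
\rho_k=\frac{X_k^{\ft}AX_k}{X_k^{\ft}BX_k},\qquad X_{k+1}\propto(A-\rho_kB)^{-1}BX_k.
\end{equation}

The local theory is well understood: \eqref{eq:N} is quadratic, while \eqref{eq:O} and \eqref{eq:P} are cubic \cite{Ostrowski,AV,Nguyen}. The classical global theory concerns the RQI with quotient $X^{\ft}AX/X^{\ft}X$. For symmetric $A$ its residuals decrease \cite{PK,Parlett}, and it converges from almost every start \cite{BS1}. Parlett \cite{Parlett} examined the generalizations to nonnormal matrices, including \eqref{eq:O}, and found none that keeps both the stationarity behind the cubic rate and the monotonicity behind global convergence. Batterson and Smillie \cite{BS2} then proved that, for an open set of real matrices, the classical RQI fails on an open set of starts.

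Following Smale \cite{Smale} and McMullen \cite{McMullen}, we call an iteration {\it generally convergent} if it converges from an open dense set of starts. This property is rare. Newton's method for a real polynomial has it when all roots are real and simple \cite{Barna}, but not for $t^3-2t+2$. No rational root finder in one complex variable has it for generic polynomials of degree at least four \cite{McMullen}, and it also fails for the Weierstrass and Ehrlich--Aberth methods \cite{RSS,GSS}. Global convergence of the nonsymmetric QR algorithm has been obtained by designing new complex shifts \cite{BGS}. We show that the three iterations above are generally convergent as they stand.

\subsection{Generalized RQI: general convergence}
Put $M=A$ for \eqref{eq:N} and \eqref{eq:O}, and $M=B^{-1}A$ for \eqref{eq:P}. We exclude the trivial case where $M$ is a multiple of $I$. We also allow each solve to be repeated $r\geq1$ times with the same shift. The number of solves per step is then
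$$s=r\ \text{ for \eqref{eq:N}},\qquad s=2r\ \text{ for \eqref{eq:O} and \eqref{eq:P}}.$$
The standard iterations have $r=1$.

A {\it start} is $X_0\in\R^n$ or $(u_0,v_0)\in\R^{2n}$. Its run {\it breaks down} if the denominator of some $\rho_k$ vanishes, and {\it stops} if some $\rho_k$ is an eigenvalue of $M$. Otherwise the run is infinite. A start is {\it convergent} if its run stops, or if the run is infinite, $\rho_k$ tends to an eigenvalue, and the lines spanned by the iterates tend to corresponding eigenlines. A set is {\it residual} if it contains a countable intersection of open dense sets.

\begin{theorem}\label{thm:main}
The following hold for each of \eqref{eq:N}, \eqref{eq:O}, \eqref{eq:P}.

1) Suppose $M$ has a real eigenvalue and all its real eigenvalues are semisimple. Then there is an open dense set of convergent starts, on which the order of convergence is at least $s+1$.

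2) Suppose $M$ has a real eigenvalue, with no assumption on its Jordan form. Then for a residual set of starts the run is infinite and a subsequence of $(\rho_k)$ tends to a real eigenvalue.

3) Suppose $M$ has no real eigenvalue. Then for a residual set of starts the run is infinite and $(\rho_k)$ is dense in $\R$.
\end{theorem}

Thus, if $M$ is semisimple (diagonalizable over $\C$), these iterations are generally convergent {\it exactly when there is a real solution to converge to}. Part 1) needs no normality, no separation of eigenvalues, and no assumption on the nonreal spectrum.

\subsection{Convergence almost everywhere}
One might expect the exceptional set in 1) to have measure zero. In general it does not.

\begin{theorem}\label{thm:riddled}
Suppose $M$ is diagonalizable over $\C$ and has a nonreal eigenvalue $\zeta$ such that
\begin{equation}\label{eq:lens}
\max(|\nu-\zeta|,|\nu-\bar\zeta|)>|\zeta-\bar\zeta|\quad\text{for every eigenvalue }\nu\neq\zeta,\bar\zeta.
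\end{equation}
For each of \eqref{eq:N}, \eqref{eq:O}, \eqref{eq:P} there is a set of starts of positive Lebesgue measure whose runs are infinite and whose normalized iterates $X_k$ (or $u_k$) approach the real invariant subspace belonging to $\zeta,\bar\zeta$. These starts are not convergent.
\end{theorem}

For every $n\geq3$, a nonempty open set of matrices satisfies the hypotheses of both Theorem \ref{thm:main}, 1) and Theorem \ref{thm:riddled}. An example is the spectrum $\{i,-i,2\}$. For these matrices the failing starts are nowhere dense, yet a random start fails with positive probability. This is a riddled basin in the sense of Alexander, Yorke, You and Kan \cite{AYYK}, and as in their work it comes from a negative transverse Lyapunov exponent.

For a real spectrum this obstruction is absent, and we have the following.

\begin{theorem}\label{thm:ae}
Almost every start is convergent in each of these cases:

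1) \eqref{eq:P} with $r=1$, if $aA+bB$ is positive definite for some real $a,b$;

2) \eqref{eq:O} or \eqref{eq:P} with $r=1$, if $M$ is diagonalizable over $\R$ with at most three distinct eigenvalues;

3) any of the three iterations, if $M$ is diagonalizable over $\R$ with at most $s$ distinct eigenvalues.
\end{theorem}

In 3) the solves share one factorization, so taking $r=n$ still costs $O(n^3)$ operations per step. We do not know whether $r=1$ suffices for every $M$ diagonalizable over $\R$.

\subsection{Geometric interpretation}
Each iteration induces a map $T$ on the abelian group of invertible polynomials in $M$. With respect to Haar measure, the Jacobian of $T$ is the constant $s+1$, the local order of convergence. This alone does not force volume to grow, since a point can have $s+1$ real preimages. The two effects cancel exactly for a rotation of the plane, where $T$ multiplies an angle by $s+1$.

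The balance is broken on {\it connected} sets. If the Rayleigh quotient omits even one real value on such a set, only about half of the preimages can lie in it, and its volume grows by a factor of at least $3/2$. Under the hypotheses of Theorem \ref{thm:main}, 1), the quotients on an open set of failing starts would omit the real eigenvalues forever. Its images would then grow exponentially, while they are confined to regions of polynomial volume.

The coordinates we use are a form of the spectral weights familiar from the symmetric case \cite{PK,BS1}. Rational maps that multiply a logarithmic volume form by a constant are studied in \cite{DL}. The idea that a connected set grows until it is cut is standard for piecewise expanding interval maps.

\subsection{Notations and outline}
We write $p$ for the minimal polynomial of $M$ and $d\geq2$ for its degree. The letter $\lambda$ denotes a real eigenvalue in Sections \ref{sec:group}--\ref{sec:measure}. Positive constants $C$ may change from line to line. They may depend on $M$, $s$ and other fixed data, but not on the step number.

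Section \ref{sec:group} constructs $T$, and Section \ref{sec:volume} contains the volume estimates. Theorem \ref{thm:main} is proved in Section \ref{sec:general}, and Theorems \ref{thm:riddled} and \ref{thm:ae} in Section \ref{sec:measure}. Applications are in Section \ref{sec:appl}. Two routine proofs are deferred to the appendix.

\section{Reduction to an abelian group}\label{sec:group}
\subsection{Definition and basic properties}
Let $\cA=\R[t]/(p)$. It is a product of one {\it real factor} $\R[y]/(y^m)$ for each real eigenvalue and one {\it nonreal factor} $\C[y]/(y^m)$ for each conjugate pair. Give each factor a submultiplicative norm, equal to the absolute value when $m=1$, and give $\cA$ the maximum of these norms.

Let $G$ be the group of units of $\cA$. Then $G=\Sigma\cdot\exp\cA$, where $\Sigma$ is the finite group of signs on the real factors. Let $\vol$ be the Haar measure of $G$. The sets
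$$G(R)=\Sigma\cdot\exp\{h\in\cA:\|h\|\leq R\}$$
are compact, and every compact subset of $G$ lies in one of them. Since $\exp$ is a homomorphism and a local diffeomorphism,
\begin{equation}\label{eq:poly}
G(R)\,G(R')\subset G(R+R'),\qquad \vol G(R)\leq CR^d.
\end{equation}

Let $\varphi(f)$ be the coefficient of $t^{d-1}$ in the remainder of $f$ modulo $p$. The bilinear form $\varphi(fg)$ on $\cA$ is nondegenerate, as its matrix in the monomial basis is antitriangular with ones on the antidiagonal. A start defines a linear functional on $\cA$, namely
$$\ell(f)=z^{\ft}f(M)X,\qquad \ell(f)=v^{\ft}f(M)u,\qquad\text{or}\qquad \ell(f)=X^{\ft}Bf(M)X.$$
There is a unique $g\in\cA$ with $\ell(f)=\varphi(fg)$ for all $f$. Let $\Gamma$ be the polynomial map sending the start to $g$. The Rayleigh quotient and one step of the iteration become
\begin{equation}\label{eq:model}
\rho=\frac{\varphi(tg)}{\varphi(g)},\qquad g_+\propto(t-\rho)^{-s}g.
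\end{equation}
For \eqref{eq:P} this uses $(A-\rho B)^{-1}B=(M-\rho I)^{-1}$ and $f(M)^{\ft}B=Bf(M)$. We can therefore speak of the run of an element $g\in G$.

\begin{lemma}\label{lem:reduce}
If $E\subset G$ is open and dense, residual, or of full measure, then $\Gamma^{-1}(E)$ has the same property in the space of starts. If $E$ has positive measure in each component of $G$, then $\Gamma^{-1}(E)$ has positive measure.
\end{lemma}
\begin{proof}
If $g\notin G$, then $(p/q)g=0$ for an irreducible factor $q$ of $p$, so $\ell(p/q)=0$. Now $(p/q)(M)\neq0$, so $\ell(p/q)$ is a nonzero polynomial function of the start. This uses admissibility for \eqref{eq:N}, and the symmetry of $B\,(p/q)(M)$ for \eqref{eq:P}. Hence $\Gamma^{-1}(G)$ is open, dense and of full measure.

Applying $h(M)$ to $X$ or $u$ multiplies $g$ by $h$ for \eqref{eq:N} and \eqref{eq:O}, and by $h^2$ for \eqref{eq:P}. Thus $\Gamma$ is a submersion from $\Gamma^{-1}(G)$ onto a union of components of $G$. A submersion is locally a projection, and the claims follow.
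\end{proof}

\subsection{The angle of the Rayleigh quotient}
To use connectedness, we must continue \eqref{eq:model} across the hyperplane $\varphi(g)=0$, where the run breaks down. The subspace
$$Z=\{g\in\cA:\varphi(g)=\varphi(tg)=0\}$$
has codimension two, because $d\geq2$. For $g\notin Z$, define $\kappa(g)>0$ and $\alpha(g)\in\R/2\pi\mathbb{Z}$ by
$$\varphi(tg)+i\varphi(g)=\kappa(g)e^{i\alpha(g)},$$
so that $\rho=\cot\alpha(g)$. Put $f_\alpha=\cos\alpha-t\sin\alpha$, and let $\dot f_\alpha$ be its derivative in $\alpha$. At $\alpha=\alpha(g)$,
\begin{equation}\label{eq:angle}
\varphi(f_\alpha g)=0,\qquad \varphi(\dot f_\alpha g)=-\kappa(g)<0.
\end{equation}
The element $f_\alpha$ is a unit unless $f_\alpha(\lambda)=0$ for a real eigenvalue $\lambda$. On the open set $U=\{g\in G\setminus Z: f_{\alpha(g)}\in G\}$, define the smooth map
\begin{equation}\label{eq:T}
T:U\to G,\qquad T(g)=f_{\alpha(g)}^{-s}\,g.
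\end{equation}
If $\varphi(g)\neq0$, then $f_{\alpha(g)}\propto t-\rho$. So the orbit of $g$ under $T$ agrees with its run up to real factors, as long as the run lasts. We call $g\in G$ {\it regular} if its run is infinite.

\subsection{Local convergence}
For a semisimple real eigenvalue $\lambda$, the corresponding factor of $\cA$ is $\R$. Let $e_\lambda$ be its identity element, and for $g\in G$ set
$$\delta_\lambda(g)=\frac{\|g-g(\lambda)e_\lambda\|}{|g(\lambda)|}.$$
The next lemma is the usual local theory in these coordinates. Its proof is in Appendix \ref{appx:trap}.

\begin{lemma}\label{lem:trap}
Suppose the real eigenvalues of $M$ are semisimple. There is $\eta>0$ such that any start in $\Gamma^{-1}(G)$ whose run reaches
$$W=\{g\in G:\delta_\lambda(g)<\eta\text{ for some real eigenvalue }\lambda\}$$
is convergent, with order at least $s+1$.
\end{lemma}

\section{Volume and connected sets}\label{sec:volume}
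\subsection{The Jacobian}
\begin{proposition}\label{prop:jac}
The map $T$ is a local diffeomorphism. Its Jacobian with respect to $\vol$ equals $s+1$ everywhere on $U$.
\end{proposition}
\begin{proof}
Identify the tangent space of $G$ at $g$ with $\cA$ through $h\mapsto gh$. In these coordinates $\vol$ has constant density. Differentiating the first equation of \eqref{eq:angle} and using the second gives
$$d\alpha(h)=\varphi(f_\alpha gh)/\kappa(g).$$
The derivative of \eqref{eq:T} is $h\mapsto h-s\,d\alpha(h)\,\dot f_\alpha f_\alpha^{-1}$, a rank one perturbation of the identity. Its determinant is
$$1-s\,d\alpha(\dot f_\alpha f_\alpha^{-1})=1-s\,\varphi(\dot f_\alpha g)/\kappa(g)=1+s.\qedhere$$
\end{proof}

A run ends only on one of finitely many hyperplanes, $\varphi(g)=0$ or $\varphi((t-\lambda)g)=0$. Preimages of these under local diffeomorphisms are nowhere dense and null. Hence {\it the regular points are residual and of full measure in $G$}.

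\subsection{Counting preimages}
For $g'\in G$, consider
\begin{equation}\label{eq:c}
c_{g'}(\alpha)=\varphi(f_\alpha^{s+1}g'),
\end{equation}
a form of degree $s+1$ in $(\cos\alpha,\sin\alpha)$. If $T(g)=g'$ and $\alpha=\alpha(g)$, then $g=f_\alpha^sg'$, and \eqref{eq:angle} gives
$$c_{g'}(\alpha)=0,\qquad \dot c_{g'}(\alpha)=-(s+1)\kappa(g)<0.$$
Thus distinct preimages of $g'$ give distinct {\it downward zeros} of $c_{g'}$, meaning zeros with negative derivative.

\begin{proposition}\label{prop:grow}
1) A point has at most $s+1$ preimages. Hence $\vol T^{-1}(E)\leq\vol E$ for every measurable $E\subset G$.

2) Let $V\subset U$ be open and connected. Suppose there is $\mu\in\R$ with $f_{\alpha(g)}(\mu)\neq0$ for all $g\in V$. Then
$$\vol T(V)\geq\tfrac32\vol V.$$
\end{proposition}
\begin{proof}
A nonzero form of degree $s+1$ has at most $s+1$ zeros in an open half circle, and at most $2(s+1)$ on the circle. Between two downward zeros there is a zero that is not downward. So there are at most $s+1$ downward zeros on the circle. The volume bound in 1) follows from Proposition \ref{prop:jac} and the change of variables formula.

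In 2), $f_{\alpha(g)}(\mu)$ has constant sign on $V$, so $\alpha(V)$ lies in an open half circle. If a point has $m$ preimages in $V$, its form has at least $2m-1$ zeros in that half circle. Hence $m\leq(s+2)/2$. Changing variables again,
$$(s+1)\vol V\leq\frac{s+2}{2}\vol T(V).$$
This proves 2) for $s\geq2$. For $s=1$ the integer $m$ is at most $1$, and $\vol T(V)=2\vol V$.
\end{proof}

\subsection{Orbits that do not converge}
A shift very near a real eigenvalue can move $g$ a long way in $G$. The next lemma shows that the total displacement is still at most linear until the orbit reaches $W$.

\begin{lemma}\label{lem:slow}
Suppose the real eigenvalues of $M$ are semisimple, and let $K\subset G$ be compact. There is $C$ with the following property. If $g\in K$ is regular and $T^jg\notin W$ for $1\leq j\leq k$, then $T^kg\in G(C(k+1))$.
\end{lemma}
\begin{proof}
Write $g_j=T^jg$. In a nonreal factor, $f_\alpha$ ranges over a compact set of units, so it has a logarithm of bounded norm. That component of $g_k$ therefore has a logarithm of norm at most $C(k+1)$.

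For a real eigenvalue $\lambda$ we have $|f_\alpha(\lambda)|\leq C$, so $|g_k(\lambda)|\geq C^{-k-1}$. For the upper bound, note that no two of the functions $\alpha\mapsto f_\alpha(\lambda)$ have a common zero. By compactness, for each $\alpha$ all components of $f_\alpha^{-s}$ are bounded by $C$, except possibly the one at a single real eigenvalue $\lambda$. So all other components of $g_{j+1}$ have norm at most $C\|g_j\|$. Since $g_{j+1}\notin W$, also $|g_{j+1}(\lambda)|\leq C\eta^{-1}\|g_j\|$.

Thus $\|g_k\|\leq C^{k+1}$ with a larger $C$, and $\bigl|\log|g_k(\lambda)|\bigr|\leq C(k+1)$ for every real eigenvalue $\lambda$.
\end{proof}

\section{General convergence}\label{sec:general}
\begin{proof}[Proof of Theorem \ref{thm:main}, 1)]
The set of $g\in G$ whose run reaches $W$ is open. By Lemmas \ref{lem:reduce} and \ref{lem:trap}, it suffices to show that it is dense. Suppose it misses an open ball $V$ with compact closure in $G$. Let $Y$ be the set of regular points of $V$, and define
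\begin{equation}\label{eq:Vk}
V_0=V\setminus Z,\qquad V_{k+1}=T(V_k)\setminus Z.
\end{equation}
We show by induction that $V_k$ is well defined, open and connected, and contains $T^kY$ as a dense subset. Removing a subspace of codimension two from a connected open set leaves it connected, so this holds for $k=0$.

Assume it holds for $k$. We claim that
\begin{equation}\label{eq:nohit}
f_{\alpha(g)}(\lambda)\neq0\quad\text{for all }g\in V_k\text{ and all real eigenvalues }\lambda.
\end{equation}
If $f_{\alpha(g)}(\lambda)=0$, take $h_j\in T^kY$ tending to $g$. Then $f_{\alpha(h_j)}(\lambda)\to0$ and $h_j(\lambda)\to g(\lambda)\neq0$, while the other components of $Th_j$ stay bounded. Hence $\delta_\lambda(Th_j)\to0$, so $Th_j\in W$ for large $j$. This contradicts the choice of $V$.

By \eqref{eq:nohit}, $V_k\subset U$. As $T$ is a local diffeomorphism, $T(V_k)$ is open and connected, and so is $V_{k+1}$. The set $T^{k+1}Y$ is dense in $T(V_k)$ and avoids $Z$. This completes the induction.

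There is at least one real eigenvalue. Taking it as $\mu$, \eqref{eq:nohit} lets us apply Proposition \ref{prop:grow}, 2) to every $V_k$. On the other hand, Lemma \ref{lem:slow} puts $T^kY$, and hence $V_k$, inside the compact set $G(C(k+1))$. By \eqref{eq:poly},
\begin{equation}\label{eq:contra}
(3/2)^k\vol V\leq\vol V_k\leq C(k+1)^d
\end{equation}
for all $k$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, 2) and 3)]
Fix $\mu\in\R$ and $\epsilon>0$. Let $\Lambda$ consist of $\mu$ and the real eigenvalues. Let $E(\mu,\epsilon)$ be the open set of $g\in G$ whose run produces a Rayleigh quotient at distance less than $\epsilon$ from $\Lambda$. We show that it is dense.

Suppose it misses a ball $V$ as above, with regular points $Y$. The angles of all points of $T^kY$ lie in the compact set
$$\Omega=\{\alpha:|f_\alpha(x)|\geq\epsilon|\sin\alpha|\text{ for all }x\in\Lambda\}.$$
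For $\alpha\in\Omega$ and $x\in\Lambda$ we have $f_\alpha(x)\neq0$, since $f_\alpha=\pm1$ when $\sin\alpha=0$. In particular, $\{f_\alpha^{-s}:\alpha\in\Omega\}$ is a compact subset of $G$.

Now repeat the induction for \eqref{eq:Vk}. By density $\alpha(V_k)\subset\Omega$, so $V_k\subset U$ and Proposition \ref{prop:grow}, 2) applies with $\mu$. By \eqref{eq:poly}, $V_k\subset G(C(k+1))$. We reach \eqref{eq:contra} again, so $E(\mu,\epsilon)$ is dense.

For 2), let $\mu$ be a real eigenvalue and intersect the sets $E(\mu,1/j)$ with the set of regular points. Along these runs the quotients come arbitrarily close to the real spectrum without meeting it. For 3), intersect the set of regular points with $E(\mu,1/j)$ for all rational $\mu$ and all $j$. In both cases, apply Lemma \ref{lem:reduce}.
\end{proof}

\begin{remark}
The proof of 1) gives \eqref{eq:contra} whenever no regular point of $V$ reaches $W$ within $k$ steps. So, under its hypotheses, every ball of small radius $\epsilon$ in a fixed compact subset of $G$ contains a point that reaches $W$ in $O(\log(1/\epsilon))$ steps.
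\end{remark}

\section{The measure of the exceptional set}\label{sec:measure}
\subsection{An isolated nonreal pair}
We prove Theorem \ref{thm:riddled}. Replacing $M$ by $(M-\re\zeta\, I)/\im\zeta$ does not change the directions of the iterates, so we assume $\zeta=i$. Let $\nu$ range over the eigenvalues other than $\pm i$. If there are none, every infinite run has the required property, so assume there are some.

The algebra $\cA$ is now a product of copies of $\R$ and $\C$. Let $g_\perp$ be $g$ with its component at $\pm i$ set to zero, so that $\|g_\perp\|=\max_\nu|g(\nu)|$. There is a complex $\beta\neq0$ such that $\varphi(g)=\im w+\varphi(g_\perp)$, where $w=\beta g(i)$. Therefore
$$\varphi(tg)+i\varphi(g)=w+O(\|g_\perp\|).$$
Let $\theta=\arg w$. Since $f_\alpha(i)=e^{-i\alpha}$, the map $T$ preserves $|w|$ and acts by
\begin{equation}\label{eq:skew}
\theta\mapsto\theta+s\alpha,\qquad g(\nu)\mapsto f_\alpha(\nu)^{-s}g(\nu).
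\end{equation}
When $1\leq|w|\leq2$ and $\|g_\perp\|$ is small, $\alpha=\theta+O(\|g_\perp\|)$. So the angle is nearly multiplied by $N=s+1$.

We have $2f_\theta(\nu)=(1+i\nu)e^{i\theta}+(1-i\nu)e^{-i\theta}$. By Jensen's formula and \eqref{eq:lens}, there is $\gamma>0$ such that for all $\nu$,
\begin{equation}\label{eq:jensen}
\frac1{2\pi}\int_0^{2\pi}\log|f_\theta(\nu)|\,d\theta=\log\frac{\max(|\nu-i|,|\nu+i|)}2\geq2\gamma.
\end{equation}
Put $b=2d+3$. Let $\Theta_j$ be the set of angles $\theta$ such that, for all $\nu$,
\begin{equation}\label{eq:good}
\min_{0\leq l<j}|f_{N^l\theta}(\nu)|\geq j^{-b},\qquad \sum_{l=0}^{j-1}\log|f_{N^l\theta}(\nu)|\geq\gamma j.
\end{equation}

\begin{lemma}\label{lem:ld}
The complement of $\Theta_j$ has measure at most $Cj^{1-b}$.
\end{lemma}
The proof is in Appendix \ref{appx:ld}. Set
$$\epsilon_j=e^{-\gamma j(j-1)/4},\qquad \epsilon_j'=(2j^b)^{sj}\epsilon_j.$$
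Note that $N^j\epsilon'_j$ tends to zero faster than any power of $1/j$.

\begin{lemma}\label{lem:window}
For all large $j$ the following holds. If $g\in G$ has $1\leq|w|\leq2$, $\theta\in\Theta_j$ and $\|g_\perp\|\leq\epsilon_j$, then $T^lg$ is defined and $\|(T^lg)_\perp\|\leq\epsilon'_j$ for $0\leq l\leq j$. Moreover $\|(T^jg)_\perp\|\leq\epsilon_{j+1}$.
\end{lemma}
\begin{proof}
We show $\|(T^lg)_\perp\|\leq(2j^b)^{sl}\epsilon_j$ by induction. If this holds up to an index $l<j$, then \eqref{eq:skew} shows that $\alpha_l=\alpha(T^lg)$ is within $CN^j\epsilon_j'$ of $N^l\theta$. For large $j$, the first condition in \eqref{eq:good} then gives
$$|f_{\alpha_l}(\nu)|\geq(1-1/j)|f_{N^l\theta}(\nu)|\geq(2j^b)^{-1},$$
which completes the induction. The second condition gives
$$\prod_{l<j}|f_{\alpha_l}(\nu)|\geq\tfrac14e^{\gamma j}\geq e^{\gamma j/2}=\epsilon_j/\epsilon_{j+1},$$
and the last claim follows from \eqref{eq:skew}.
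\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:riddled}]
Haar measure is a product of the measures $d\log|\cdot|$ and uniform measures on the signs and arguments. Hence
$$S_J=\{g:1\leq|w|\leq2,\ \epsilon_J/2\leq|g(\nu)|\leq\epsilon_J\text{ for all }\nu\}$$
meets each component of $G$ in a positive volume that does not depend on $J$.

Take $J$ large. For $j\geq J$, let $k_j=\sum_{l=J}^{j-1}l\leq j^2$. Starting from $g\in S_J$, apply Lemma \ref{lem:window} at the times $k_J,k_{J+1},\dots$, for as long as the angle $\theta$ of $T^{k_j}g$ belongs to $\Theta_j$. Suppose this first fails at index $j$. Since $|f_\alpha(\nu)|\leq C$, the point $T^{k_j}g$ lies in
$$E_j=\{1\leq|w|\leq2,\ \theta\notin\Theta_j,\ e^{-Cj^2}\leq|g(\nu)|\leq1\text{ for all }\nu\},$$
with $C$ independent of $J$. By Proposition \ref{prop:grow}, 1) and Lemma \ref{lem:ld},
$$\vol T^{-k_j}(E_j)\leq\vol E_j\leq Cj^{1-b}j^{2d}=Cj^{-2}.$$
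So the points of $S_J$ that ever fail have volume at most $C/J$. For large $J$, the remaining regular points have positive volume in each component of $G$. Along their orbits $\|g_\perp\|\to0$, while $|w|$ is constant.

By Lemma \ref{lem:reduce}, they correspond to a set of starts of positive measure. For such a start put $q_k=\prod_{l<k}(t-\rho_l)$. Then $T^kg\propto q_k^{-s}g$, so $q_k(i)/q_k(\nu)\to0$ for all $\nu$. We have $X_k\propto q_k(M)^{-r}X_0$, and $X_0$ has a nonzero component in the invariant subspace of $\pm i$ because $g\in G$. Thus $X_k/|X_k|$ approaches that subspace, which contains no real eigenvector. The same argument applies to $u_k$.
\end{proof}

\subsection{Real spectrum}
Now let $M$ be diagonalizable over $\R$, with distinct eigenvalues $\lambda_1<\dots<\lambda_d$. The functional of $g\in G$ is
$$\ell(f)=\varphi(fg)=\sum_{j=1}^dw_jf(\lambda_j),\qquad w_j=\varphi(e_{\lambda_j})g(\lambda_j)\neq0.$$
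For even $s$, the map $T$ preserves the signs of the weights $w_j$, so it preserves each component of $G$.

\begin{lemma}\label{lem:apolar}
Let $s=2$. If $g$ has more than one preimage, there is a polynomial $Q$ of degree two, positive on $\R$, such that $\ell(Qf)=0$ whenever $\deg f\leq1$.
\end{lemma}
\begin{proof}
We have $c_g(\alpha+\pi)=-c_g(\alpha)$, so two downward zeros are not antipodal. The cubic form $c_g$ thus has two simple real projective zeros, and hence three distinct ones. They give pairwise independent real polynomials $h_1,h_2,h_3$ of degree at most one with $\ell(h_j^3)=0$. Scale them so that $h_1+h_2+h_3=0$, and put
$$Q=h_1^2+h_1h_2+h_2^2=h_2^2+h_2h_3+h_3^2.$$
As $h_1,h_2$ are independent, $Q$ has degree two and is positive on $\R$. Finally, $h_1^3-h_2^3=Q(h_1-h_2)$ and $h_2^3-h_3^3=Q(h_2-h_3)$, and the two linear factors here are independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
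Suppose that for some $m$, each point has fewer than $(s+1)^m$ preimages under $T^m$. Then Proposition \ref{prop:jac} gives $\vol T^{-k}(E)\leq C\sigma^k\vol E$ with $\sigma<1$. By Lemma \ref{lem:slow}, the regular points of a compact set that never reach $W$ lie in $T^{-k}G(C(k+1))$ for every $k$. Their volume is at most $C\sigma^k(k+1)^d$, hence zero, and Lemmas \ref{lem:reduce} and \ref{lem:trap} finish the proof. For even $s$, it suffices to count preimages in the components that meet the image of $\Gamma$.

{\it Case 1).} The matrix $M$ is self-adjoint for the inner product defined by $aA+bB$, so it is diagonalizable over $\R$. With $X^{(j)}=e_{\lambda_j}(M)X\neq0$,
$$(a\lambda_j+b)w_j=(X^{(j)})^{\ft}(aA+bB)X^{(j)}>0.$$
Hence $\ell(Q\cdot(at+b))>0$ for every positive $Q$. By Lemma \ref{lem:apolar}, there is at most one preimage.

{\it Case 3).} We use Sylvester's bound on the real zeros of a sum of powers, with its proof by Rolle's theorem. If $g$ has $s+1$ preimages, the binary form
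$$\sum_{j=1}^dw_j(x-\lambda_jy)^{s+1}$$
has $s+1$ distinct real projective zeros. The property that all projective zeros are real and distinct is preserved by nonzero directional derivatives. Apply $\lambda_j\partial_x+\partial_y$ for $j=1,\dots,d-1$. The result is a nonzero multiple of $(x-\lambda_dy)^{s+2-d}$, which has a multiple zero when $s\geq d$. This is a contradiction.

{\it Case 2).} Here $s=2$, and by Case 3) we may assume $d=3$. We show that $g$ has at most $7$ preimages under $T^2$. This is clear if it has at most one under $T$. Otherwise take $Q$ from Lemma \ref{lem:apolar}. The vector $(w_jQ(\lambda_j))_j$ annihilates $1$ and $t$, so
\begin{equation}\label{eq:weights}
(w_j)_j\propto\Bigl(\frac1{p'(\lambda_j)Q(\lambda_j)}\Bigr)_j.
\end{equation}
Let $\xi$ be the zero of $Q$ in the upper half plane. For real $f$ with $\deg f\leq3$, the residues of $f/(pQ)$ sum to zero. As $Q'(\xi)$ is imaginary, $\ell(f)=0$ exactly when $f(\xi)/p(\xi)$ is real.

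Put $\theta_j=\arg(\xi-\lambda_j)$, so that $0<\theta_1<\theta_2<\theta_3<\pi$. Let $\bar\theta$ be their mean, and choose $x\in\R$ with $\arg(\xi-x)=\bar\theta$. Then $\ell((t-x)^3)=0$, so $x$ gives one of the three projective zeros of $c_g$. Each of the other two contributes at most $3$ preimages under $T^2$.

If $x$ gives a preimage $\tilde g\propto(t-x)^2g$, we claim that $\tilde g$ has at most one preimage. Otherwise \eqref{eq:weights} holds for $\tilde g$ with a positive quadratic $\tilde Q$. By the law of sines, $\tilde Q(\lambda_j)$ is then a fixed positive multiple of
$$\frac{|\lambda_j-\xi|^2}{(\lambda_j-x)^2}=\frac{\sin^2\bar\theta}{\sin^2(\theta_j-\bar\theta)}.$$
For $j=1,3$ we have $|\theta_2-\bar\theta|<|\theta_j-\bar\theta|$, and the sum of these two numbers is less than $\theta_3-\theta_1<\pi$. Hence $\tilde Q(\lambda_2)>\tilde Q(\lambda_j)$ for $j=1,3$, contradicting the convexity of $\tilde Q$. The total is at most $3+3+1<9$.
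\end{proof}

\section{Applications}\label{sec:appl}
\subsection{Newton's method for the eigenvalue equations}\label{subsec:newton}
From a point $(X,\lambda)$ with $z^{\ft}X=1$, the Newton step for $AX=\lambda X$, $z^{\ft}X=1$ solves
$$(A-\lambda I)X_+=(\lambda_+-\lambda)X,\qquad z^{\ft}X_+=1.$$
If $\lambda$ is not an eigenvalue, this system is nonsingular exactly when $z^{\ft}(A-\lambda I)^{-1}X\neq0$. Then $X_+\propto(A-\lambda I)^{-1}X$, and multiplying by $z^{\ft}$ gives $\lambda_+=z^{\ft}AX_+$. So after its first step, Newton's method is \eqref{eq:N}. The open dense set constructed in Section \ref{sec:general} is invariant under scaling, which gives the following.

\begin{corollary}\label{cor:newton}
Let $A$ have a real eigenvalue, let all its real eigenvalues be semisimple, and let $z$ be admissible. Fix any real $\lambda_0$ outside the spectrum. For an open dense set of $X_0$ in the hyperplane $z^{\ft}X=1$, Newton's method from $(X_0,\lambda_0)$ either finds an eigenvalue exactly or converges to a real eigenpair.
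\end{corollary}

\subsection{Real roots of polynomials}
Let $p$ be real and monic of degree $d\geq2$. Let $A$ be multiplication by $t$ on $\R[t]/(p)$, and take $z^{\ft}=\varphi$, which is admissible. The eigenvalue equations say that $p=(t-\lambda)h$, with $h$ monic of degree $d-1$. Newton's method takes $O(d)$ operations per step:
$$\lambda_+=\lambda-\frac{p(\lambda)}{h(\lambda)},\qquad h_+=\frac{p+(\lambda_+-\lambda)h}{t-\lambda}.$$
By Corollary \ref{cor:newton}, it is generally convergent whenever $p$ has a real root and its real roots are simple. This includes $t^3-2t+2$, for which the scalar Newton method has the attracting cycle $0\mapsto1\mapsto0$.

\subsection{Tensor eigenpairs}
Theorem \ref{thm:main} does not extend to the tensor problems of \cite{Nguyen} with a linear constraint. Take
$$\mathcal{T}(x_1,x_2)=(-x_2^2,\ 2x_1^2-2x_1x_2),$$
with the equation $\mathcal{T}(X)=\lambda X$, the constraint $x_1=1$ and the left inverse $-(1,0)$. At $X=(1,x)$ the generalized Rayleigh quotient is $-x^2$, and the generalized RQI is the scalar Newton method for $x^3-2x+2$. It fails on an open set, although there is a simple real eigenpair.

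\section{Concluding remarks}
In real arithmetic, the choice of Rayleigh quotient governs global behavior as well as local order. With the linear or two-sided quotient, a semisimple matrix that has a real eigenvalue admits no open set of failing starts, although a nowhere dense set of positive measure can remain. Two questions are left open. The first is whether the standard iterations converge almost everywhere for every matrix diagonalizable over $\R$. The second is whether the subsequence in Theorem \ref{thm:main}, 2) can be replaced by the whole sequence when a real eigenvalue is defective.

\appendix
\section{Various proofs}
\subsection{Proof of Lemma \ref{lem:trap}}\label{appx:trap}
Write $e=e_\lambda$ and $g=g(\lambda)(e+h)$, where $eh=0$ and $\|h\|=\delta_\lambda(g)$. Since $e\cA=\R e$ and $\varphi$ is nondegenerate, $\varphi(e)\neq0$. For small $h$ there is thus no breakdown, and
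$$\rho-\lambda=\frac{\varphi((t-\lambda)h)}{\varphi(e)+\varphi(h)}=O(\|h\|).$$
If $\rho=\lambda$, the run stops. Otherwise $h$ is replaced by $(\lambda-\rho)^s(t-\rho)^{-s}h$. On the factors other than that of $\lambda$, the inverse of $t-\rho$ is bounded for $\rho$ near $\lambda$. So the new $h$ has norm at most $C\|h\|^{s+1}\leq\|h\|/2$ when $\|h\|<\eta$ and $\eta$ is small. Hence $\rho_k\to\lambda$ along an infinite run.

Let $P=e(M)$. For the initial functional, $\ell(e)=g(\lambda)\varphi(e)\neq0$, so $PX_0\neq0$. The ratio $\epsilon_k=|(I-P)X_k|/|PX_k|$ satisfies
$$\epsilon_{k+1}\leq C|\rho_k-\lambda|^r\epsilon_k$$
for large $k$. So $\epsilon_k\to0$, and the line of $X_k$ tends to that of $PX_0$. For \eqref{eq:O}, the same holds for $u_k$, and for $v_k$ with $P^{\ft}$; let $\epsilon_k$ be the larger of the two ratios.

Finally, $M-\lambda I=(I-P)(M-\lambda I)(I-P)$. Together with $\ell(e)\neq0$, this gives $\rho_k-\lambda=O(\epsilon_k)$ for \eqref{eq:N}, and $\rho_k-\lambda=O(\epsilon_k^2)$ for \eqref{eq:O} and \eqref{eq:P}. In all cases $\epsilon_{k+1}=O(\epsilon_k^{s+1})$. \qed

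\subsection{Proof of Lemma \ref{lem:ld}}\label{appx:ld}
It suffices to treat one $\nu$ and large $j$. Let $\theta$ be uniform on the circle. Each $N^l\theta$ is uniform, and any zeros of $\theta\mapsto f_\theta(\nu)$ are simple. So the first condition in \eqref{eq:good} fails with probability at most $Cj^{1-b}$.

When it holds, we may replace $\log|f_\theta(\nu)|$ in the second condition by
$$\psi(\theta)=\max(\log|f_\theta(\nu)|,\,-b\log j).$$
This function is bounded by $C\log j$, has Lipschitz constant at most $Cj^b$, and has mean at least $2\gamma$ by \eqref{eq:jensen}. Let $\tilde\psi$ be its conditional expectation given the first $m=\lceil(b+1)\log_Nj\rceil$ digits of $\theta/2\pi$ in base $N$. Then $|\psi-\tilde\psi|\leq C/j\leq\gamma/2$.

The digits are independent, so the variables $\tilde\psi(N^l\theta)$ with $l$ in one residue class modulo $m$ are independent. Each class has at least $j/(2m)$ members below $j$. By Hoeffding's inequality, the average over a class is less than $3\gamma/2$ with probability at most $\exp(-j/(C\log^3j))$. A union bound over the $m$ classes proves the lemma. \qed

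\end{document}
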